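# DRIFT: Regrouping Surviving GPUs with Order-Optimal Fan-Out for Every Model-Parallel Topology under Oblivious Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cluster of $N$ model-parallel groups with $M$ GPUs each, one GPU failure disables a whole group. Schemes that mask failures at the group level, such as SPARe, therefore absorb fewer than $N$ failures of active GPUs. We ask how many links must be opened in advance so that the survivors can form new groups without a restart. Each GPU keeps its model shard and has $\rho$ links for each logical link of the model-parallel topology. Links are reliable, and GPU failures may be arbitrarily correlated but must be independent of the random wiring.

For every topology of maximum degree $\Delta$, we determine the fan-out needed to keep a $1-\varepsilon$ fraction of the groups that all-to-all wiring would keep, when a fraction $p$ of each rank fails. For large $N$ it is

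$$\rho^\star=\Theta\!\left(1+\frac{\log(\Delta/\varepsilon)}{\log(1/p)}\right),$$

with absolute constants. In particular, it does not depend on $M$. Our scheme, DRIFT, attains this order once $(1-p)N\gtrsim\varepsilon^{-1}\log(M/\varepsilon)$. For bounded $\Delta$ and $N\gtrsim\log M$, constantly many links per GPU thus mask $\Theta(NM)$ random failures. While at most half of each rank has failed, an online controller moves $O(\log N)$ roles per failure, amortized and in expectation.

## 1 Introduction

At $100\mathrm{k}+$ GPUs, failures arrive within minutes of each other, and rebuilding the communication layer can take far longer. Lee et al. (2026) proposed SPARe for this restart-dominant regime. SPARe stores each data shard on several model-parallel groups and reorders the shards when a group is lost. It masks hundreds of failures at a computation overhead of $2\sim3\times$, whatever the topology inside a group.

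Its remaining limit is the unit of loss. With $N=600$ groups of $M=1000$ GPUs, 300 failures in distinct groups idle half of the cluster, although $99.95\%$ of the GPUs still work. No placement of data shards can recover this capacity.

The idle GPUs could form new groups, since GPUs of the same rank hold the same parameters. However, a new group needs working connections, and establishing connections is part of what makes a restart slow. Opening all possible connections in advance costs $N$ links per logical link. Fixed backup lists are cheaper, but they must have length $\Omega(\log M)$ at a constant failure fraction (Sec. 2.3).

We show that the dependence on system size can be removed for every topology. The idea is to let a logical group *drift* through the cluster: its members may move far from their original places, as long as members that communicate move by nearly the same amount. Our contributions, for failures independent of the wiring, are:

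- **Capacity.** One wiring of fan-out $\rho$ serves all failure fractions $p$. Compared with all-to-all wiring, it loses a fraction at most $2\Delta p^{\Omega(\rho)}$ of the groups, plus logarithmically many (Thm. 4.1).
- **Optimality.** A matching lower bound holds for each individual topology. This determines the optimal fan-out up to an absolute constant factor (Thm. 4.2).
- **Online repair.** Until some rank has lost half of its GPUs, near-optimal capacity is maintained with $O(\log N)$ expected amortized role moves per failure (Thm. 4.3).
- **Finite-size guarantees.** The constants in these theorems are large, so we also analyze a simpler wiring. For $N=600$, $M=1000$ and any topology with $\Delta\le6$, fan-out 13 keeps 300 groups after **120,000** uniformly random failures, with probability above $0.9999$ (Sec. 5).

## 2 Background

### 2.1 Groups, Ranks and Links

The *topology* is a graph $H$ on $M$ vertices, called *ranks*, with maximum degree $\Delta\ge1$. Two ranks are adjacent if they communicate during a training step. Pipelines, tori, expanders and complete graphs are all allowed. Each rank has $N$ GPUs, and a GPU never changes rank.

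A *wiring* specifies, for every edge $uv$ of $H$, a bipartite graph of links between the GPUs of ranks $u$ and $v$. It is fixed before any failure. Its *fan-out* $\rho$ is the largest degree in these bipartite graphs, so each GPU has at most $\Delta\rho$ links.

A *group* consists of one surviving GPU from each rank, such that every edge of $H$ is realized by a link. A *role* is a pair consisting of a logical group and a rank.

As in Lee et al., we assume that the data-parallel communicator of each rank can shrink cheaply. We also assume that links do not fail and that any group can read any training sample. The same global batch can then be divided among the available groups, so we measure capacity by the number of disjoint groups.

### 2.2 Oblivious Failures

For a set $F$ of failed GPUs, let $\nu(F)$ be the largest number of disjoint groups. Let $f$ be the largest number of failures in one rank, and put

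$$n=N-f,\qquad p=f/N .$$

Every wiring has $\nu(F)\le n$, and all-to-all wiring attains equality.

Our wiring is random. Failures are *oblivious* if they are independent of this randomness. This covers uniform failures, unequal failure rates, and outages of whole racks or zones. It excludes failures chosen with knowledge of the wiring or of the resulting assignments. We state the main results for a fixed failure set or sequence; any oblivious distribution follows by conditioning.

### 2.3 Fixed Backup Lists: Simple yet Logarithmic

The direct analogue of replication gives each role a fixed list of $r$ GPUs and links the lists of adjacent roles completely. If GPUs fail independently with probability $p$, a logical group survives with probability at most $(1-p^r)^M$. A constant survival probability requires $r=\Omega(\log M/\log(1/p))$. The same coupon-collector effect lies behind the logarithmic redundancy of SPARe.

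## 3 DRIFT: Regrouping over Pre-Established Links

DRIFT addresses the following question:

> *Can a constant number of links per GPU do almost everything that all-to-all wiring does, however large the model-parallel group is?*

### 3.1 Key Ideas of DRIFT

Divide each rank into small *cells*, and divide the logical groups into *bundles*. Failures then cause two kinds of damage.

- **Uneven cells.** The number of survivors fluctuates from cell to cell. We let a bundle draw its GPUs from several cells, arranged in an expander. Hall's theorem then absorbs ordinary fluctuations without losing any group.
- **Broken cells.** Occasionally most of the cells available to a bundle are depleted. Among $M$ ranks, this can happen to almost every bundle. We then move the bundle to the next cell at that rank, pulling adjacent ranks along and pushing later bundles ahead. Occasional empty cells stop the disturbance.

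Broken cells are exponentially rare in the fan-out, so an exponentially small fraction of empty cells suffices.

### 3.2 Algorithm Flow of DRIFT

**Wiring.** If $N\le\rho$, use all-to-all wiring, for which all our guarantees are immediate. Otherwise let $d$ be the absolute constant of App. A.1, and set

$$b=\lfloor \rho/(6d^2)\rfloor,\qquad K=\lfloor N/b\rfloor .$$

Fix $K$ cell sizes in $[b,2b]$ that sum to $N$. Each rank, independently and uniformly at random, divides its GPUs into cells $1,\dots,K$ of these sizes. Put a $d$-regular expander on $[K]$, and write $\Gamma(x)$ for the set of neighbors of cell $x$.

For every edge $uv$ of $H$ and all $x,x'\in[K]$ with $|x-x'|\le1$, link every GPU of rank $u$ in the cells $\Gamma(x)$ to every GPU of rank $v$ in the cells $\Gamma(x')$. The fan-out is at most $d\cdot3\cdot d\cdot2b\le\rho$.

**Controller.** Given a failure set, the controller runs three phases. Here $c$ is the constant of Thm. 4.1.

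- **Phase 0 identifies broken cells.** Put $m=(1-p)b$. In each rank, select the $n$ survivors with the smallest hardware indices. Retain these, except that a cell with more than $\lfloor8m\rfloor$ of them retains only $\lfloor8m\rfloor$. Let $n^*$ be the smallest number retained in any rank.

  A cell is *thin* if it retains fewer than $m/2$ GPUs. It is *broken* if at least half of its $d$ expander edges lead to thin cells. Let $B_v$ be the set of broken cells of rank $v$. Divide $n^*$ logical groups as evenly as possible into $K$ bundles.

- **Phase 1 lets the bundles drift.** Put $\gamma=p^{c\rho}/4$ and $w=1$. Bundle $t$ has *home* $h_t=t+\lfloor\gamma t\rfloor$. Compute the least integers $z_t(v)$, called *anchors*, such that
$$
\begin{aligned}
&z_t(v)\ge h_t, && z_{t+1}(v)\ge z_t(v)+1,\\
&z_t(v)\notin B_v, && |z_t(u)-z_t(v)|\le w\quad\text{for } uv\in E(H).
\end{aligned}\tag{1}
$$
  To do so, start at the homes and raise a coordinate whenever a constraint forces it. Drop each bundle that has an anchor larger than $K$.

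- **Phase 2 assigns GPUs.** A retained GPU of rank $v$ is *eligible* for the roles of bundle $t$ at that rank if its cell lies in $\Gamma(z_t(v))$. In each rank separately, match the roles of the remaining bundles to distinct eligible GPUs.

By the last constraint in (1), any such matchings produce disjoint groups whose links already exist. All three phases take polynomial time.

## 4 Theoretical Analysis of DRIFT

We bound the number of groups that DRIFT keeps, compare it with every other wiring, and then count role moves. Throughout, $c$ and $C$ are positive absolute constants.

### 4.1 Capacity and Optimal Fan-Out

**Theorem 4.1 (Regrouping Capacity).** *Let $H$ be any topology, let $\rho\ge C$, and let $0<\delta\le1/2$. For every fixed failure set, with probability at least $1-\delta$ over the wiring, DRIFT forms at least*

$$\boxed{\ \bigl(1-2\Delta\,p^{c\rho}\bigr)\,n-C\ln(M/\delta)\ }$$

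*disjoint groups.*

*Proof outline.* A large displacement in (1) is certified by a path through many distinct broken cells. The number of such paths grows at a rate governed by $\Delta$, and $M$ enters only through the starting rank. Hence few bundles are dropped. Expansion gives Hall's condition for the others. See App. A.5 for the full proof.

For $p\in(0,1)$ and $\varepsilon\in(0,1/2]$, define $\rho^\star(H,p,\varepsilon)$ as the least $\rho$ with the following property. For all sufficiently large $N$, some random wiring of fan-out at most $\rho$ satisfies

$$\mathbb E\,\nu(F)\ge(1-\varepsilon)(1-p)N$$

for every $F$ with at most $pN$ failures per rank.

**Theorem 4.2 (Optimal Fan-Out).** *For every topology $H$, every $p\in(0,1)$ and every $\varepsilon\in(0,1/2]$,*

$$\boxed{\ \rho^\star(H,p,\varepsilon)=\Theta\!\left(1+\frac{\ln(\Delta/\varepsilon)}{\ln(1/p)}\right)\ }$$

*with absolute implied constants. DRIFT attains this order whenever $(1-p)N\ge(3C/\varepsilon)\ln(3M/\varepsilon)$.*

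*Proof.* For the upper bound, take the least $\rho\ge C$ with $2\Delta p^{c\rho}\le\varepsilon/3$, and apply Thm. 4.1 with $\delta=\varepsilon/3$. The expected number of groups is at least $(1-\varepsilon/3)(1-2\varepsilon/3)n\ge(1-\varepsilon)(1-p)N$.

For the lower bound, fix any wiring of fan-out at most $\rho$. Fail a uniformly random set of $f=\lfloor pN\rfloor$ GPUs in each rank, independently. Let $v$ be a rank of degree $\Delta$. A survivor at $v$ can join a group only if it has a surviving neighbor in each of the $\Delta$ adjacent ranks. In one such rank, all its neighbors fail with probability at least $(f)_\rho/(N)_\rho$, where $(x)_\rho$ is the falling factorial. Therefore

$$\mathbb E\,\nu\le(N-f)\left(1-\frac{(f)_\rho}{(N)_\rho}\right)^{\Delta}.$$

By averaging, this also holds for random wirings. Letting $N\to\infty$, we see that $\rho=\rho^\star$ must satisfy $(1-p^\rho)^\Delta\ge1-\varepsilon$. Hence $\Delta p^\rho\le-\ln(1-\varepsilon)\le\sqrt2\,\varepsilon$. Since $\Delta/\varepsilon\ge2$,

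$$\rho^\star\ge\frac{\ln(\Delta/\varepsilon)}{2\ln(1/p)} .$$

Finally, $\rho^\star\ge1$ because $H$ has an edge. ∎

The lower bound uses only one obstacle: a GPU loses all of its links to some adjacent rank. Thm. 4.2 says that, up to a constant factor in fan-out, the size and cycle structure of $H$ add no further cost.

### 4.2 Online Regrouping

**Theorem 4.3 (Few Role Moves).** *Let $\varepsilon\in(0,1/2]$ and $\rho\ge C\ln(\Delta/\varepsilon)$. Fix a sequence of failures in which each rank loses at most $N/2$ GPUs. An online controller on the DRIFT wiring has the following properties.*

1. *With probability at least $1-M\,2^{-\varepsilon N/800}$, it keeps at least $n-\varepsilon N$ groups at all times, where $n$ is the current all-to-all optimum.*
2. *For every $k$, the expected number of role moves caused by the first $k$ failures is $O(k\log N)$.*

*Proof outline.* With fixed thresholds, anchors only move forward, so the path bound also controls their total movement. Hall's condition holds with enough slack to give augmenting paths of length $O(\log N)$. See App. A.6 for the full proof.

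**Corollary 4.4 (Endurable Failure Count).** *Let $x\le1/3$, $\varepsilon\in(0,1/2]$ and $\rho\ge C\ln(2\Delta/\varepsilon)$. After $xNM$ uniformly random GPU failures, DRIFT keeps at least $(1-x-\varepsilon)N$ groups with probability at least $1-2Me^{-\Omega(\varepsilon^2N)}$.*

*Proof.* By Hoeffding's inequality, every rank loses at most $(x+\varepsilon/3)N\le N/2$ GPUs, except with probability $Me^{-2\varepsilon^2N/9}$. Apply Thm. 4.3 with $\varepsilon/2$. ∎

Group-level masking loses a fraction $x$ of its groups after $xN$ failures of active GPUs. Regrouping multiplies this count by about $M$.

## 5 Guarantees at the 600k-GPU Scale

The expander makes the loss decay exponentially in $\rho$, but it also makes the constants impractical. Phase 1 can instead be used alone. In the *band wiring*, GPU $i$ is linked to GPU $i'$ of each adjacent rank whenever $|i-i'|\le w$. The fan-out is at most $2w+1$.

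**Theorem 5.1 (Band Wiring).** *Suppose that $\Pr[S\subseteq F]\le q^{|S|}$ for every set $S$ of GPUs. Let $\gamma>0$ and $\theta>1$ satisfy $\theta^w>\Delta$ and*

$$\sigma:=\frac{q\,\theta}{(1-\theta^{-\gamma})(1-\Delta\theta^{-w})}<1. \tag{2}$$

*If integers $T\ge1$ and $L\ge0$ satisfy $T+\lfloor\gamma T\rfloor+L\le N$, then the band wiring has*

$$\Pr[\nu(F)<T]\le M\,\theta^{-L}\frac{\sigma}{1-\sigma}.$$

*Proof.* In (1), take $K=N$ and let $B_v$ be the set of failed GPUs of rank $v$. If $z_T(v)\le h_T+L$ for every $v$, then $z_1,\dots,z_T$ are $T$ disjoint groups. Apply Lemma A.1 with $\ell=L+1$. ∎

For $k$ uniformly random failures, the hypothesis holds with $q=k/(NM)$. Table 1 evaluates the theorem at a cluster size studied by Lee et al. Its entries are proved bounds, not simulation results.

**Table 1.** Guarantees for $N=600$, $M=1000$ and every topology with $\Delta\le6$.

| Fan-out | Failures | Groups kept | $(\theta,\gamma,L)$ | $\sigma$ | Probability of fewer groups |
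|---|---|---|---|---|---|
| 3 | 18,000 | 300 | $(16,\ 0.98,\ 6)$ | $<0.823$ | $<3\times10^{-4}$ |
| 13 | 120,000 | 300 | $(2,\ 0.9,\ 30)$ | $<0.952$ | $<2\times10^{-5}$ |
| 13 | 15,000 | 540 | $(3,\ 1/12,\ 15)$ | $<0.865$ | $<5\times10^{-4}$ |

Without regrouping, the expected number of intact groups is at most $Ne^{-k/N}$. This falls below 540 after 64 failures and below 300 after 416. At one failure every five minutes, the last row keeps $90\%$ of the groups for 52 days. The failure-free job of Lee et al. lasts about eight days.

These bounds concern capacity. They do not include the cost of repeating interrupted steps or differences in link bandwidth. Where fast links exist only within a server, the server should take the place of the GPU in the model.

## 6 Related Works

**Training systems.** SPARe (Lee et al., 2026) supplies our setting and the goal of masking failures for any inner topology. Reusing workers that hold the same parameters is an established idea. SWARM (Ryabinin et al., 2023) rewires pipelines among peers, and ReCycle (Gandhi et al., 2024) reroutes work to data-parallel peers. ACOS (Amir et al., 2026) restores rings and tori with optical switches and spares. Our subject is the least connectivity that regrouping requires.

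**Fault-tolerant graphs.** Alon and Chung (1988) and Friedman and Pippenger (1987) gave linear-size fault-tolerant hosts for paths and bounded-degree trees, even against worst-case faults. Ajtai et al. (1992) treated general graphs, with degree growing in the number of faults. For random faults of constant probability, Tamaki (1996) obtained doubly logarithmic degree for meshes and tori. Fraigniaud, Kenyon and Pelc (1993) handled arbitrary graphs at a squared-logarithmic factor in the number of edges.

When the target consists of at least logarithmically many copies of one graph, Thm. 4.1 replaces that last factor by $O(\log 2\Delta)$. We know of no earlier constant-degree result that covers every bounded-degree topology in this setting.

**Techniques.** The least-solution construction and the path counting in Lemma A.1 adapt Lipschitz percolation, due to Dirr, Dondl, Grimmett, Holroyd and Scheutzow (2010). The closest precursor of Phase 1 is the stacking of Lipschitz surfaces in $\mathbb Z^d$ by Holroyd and Martin (2014). Deriving Hall's condition and short augmenting paths from expansion is standard. Our contribution is a quantitative stacking bound over arbitrary graphs, combined with expander balancing to obtain the optimal dependence on $\Delta$, $p$ and $\varepsilon$ together.

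## 7 Conclusion

Under oblivious failures, the fan-out needed to regroup a data-parallel cluster depends on the topology only through its maximum degree, up to a constant factor. For bounded degree and at least logarithmically many groups, constantly many links per GPU mask the random failure of a constant fraction of all GPUs. We do not determine the leading constant in Thm. 4.2, or whether constant fan-out suffices for every bounded-degree topology against an adversary who knows the wiring.

## A Proofs

### A.1 Standard Tools

**Expanders.** Bounded-degree expanders can be constructed in polynomial time on every number of vertices (see Dinur, 2007, Sec. 2). Adding loops and taking a fixed power gives an absolute constant $d$ with the following property. For every $K$, there is a $d$-regular multigraph on $[K]$ whose normalized adjacency matrix $P$ has all nontrivial eigenvalues at most $2^{-7}$ in absolute value. Thus, for every $Y\subseteq[K]$,

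$$\Bigl\|P\mathbf 1_Y-\tfrac{|Y|}{K}\mathbf 1\Bigr\|_2^2\le2^{-14}\,|Y|\Bigl(1-\tfrac{|Y|}{K}\Bigr). \tag{3}$$

**Sampling without replacement.** If $X$ is hypergeometric with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\mathbb E e^X\le e^{(e-1)\mu}$ (Hoeffding, 1963). The intersection sizes of a uniform fixed-size subset with disjoint sets are negatively associated (Joag-Dev and Proschan, 1983). So, for nonnegative increasing functions of the individual sizes, the expectation of the product is at most the product of the expectations.

### A.2 How Far Bundles Drift

**Lemma A.1.** *Let $\gamma>0$, let $w\ge1$ be an integer, and let $B_v\subseteq[K]$ for each rank $v$. Then (1) has a least solution $z$, which is nondecreasing in the sets $B_v$.*

*Suppose further that the sets are random and that, for some numbers $0\le q_v\le q$ with $q>0$,*

$$\Pr[\,x\in B_v\text{ for all }(v,x)\in S\,]\le\prod_{(v,x)\in S}q_v\qquad\text{for every set } S .$$

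*If $\theta>1$ satisfies $\theta^w>\Delta$ and (2), then for all integers $t,\ell\ge1$,*

$$\sum_v\Pr[z_t(v)\ge h_t+\ell]\le\Bigl(\sum_v\frac{q_v}{q}\Bigr)\theta^{1-\ell}\frac{\sigma}{1-\sigma}.$$

*Proof.* **Paths.** Consider states $(v,t,x)$ with $x\in\mathbb Z$, and call $x$ the height. The *start states* are the states $(v,t,h_t)$. There are three moves:

- an *advance* $(v,t,x)\to(v,t+1,x+1)$;
- a *cross* $(v,t,x)\to(u,t,x-w)$, allowed if $uv\in E(H)$;
- a *jump* $(v,t,x)\to(v,t,x+1)$, allowed if $x\in B_v$.

Since $h_{t+1}\ge h_t+1$ and $B_v\subseteq[K]$, every state reachable from a start state has $x\le h_t+K$. Let $z_t(v)$ be the largest reachable height at $(v,t)$. Closure under the three moves shows that $z$ satisfies (1).

Conversely, let $z'$ satisfy (1). Induction along a path gives $x\le z'_t(v)$ at every reachable state; for a jump, use $z'_t(v)\notin B_v$. So $z$ is the least solution. Enlarging the sets $B_v$ only adds moves, which proves monotonicity.

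**Replaying a path.** A path from $(u,\tau,x)$ can be replayed from $(u,\tau,x')$ for any $x'\ge x$. Copy all advances and crosses, and copy a jump only when the two heights agree. The replay is legal, uses no more jumps, and ends at least as high.

Suppose that $z_t(v)\ge h_t+\ell$. Among paths from a start state to a state $(v,t,x)$ with $x\ge h_t+\ell$, choose one with the fewest jumps. A path without jumps never rises above the current home, so there is at least one jump. This path has two further properties.

*(i) Its first jump leaves a start state.* That jump leaves some $(u,\tau,x)$ with $x\le h_\tau$. If $x<h_\tau$, we could replay everything after it from $(u,\tau,h_\tau)$ and save a jump. We may therefore assume that the path begins with a jump.

*(ii) No two jumps use the same pair $(u,x)$.* Suppose the path jumps from $(u,\tau,x)$ and later from $(u,\tau',x)$, so that $\tau'\ge\tau$. After the former jump, advance $\tau'-\tau$ times to reach $(u,\tau',x+1+\tau'-\tau)$. From there, replay everything after the latter jump. This again saves a jump.

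**Counting.** Let the path have $j$ jumps. Record its first rank. For the segment following the $i$-th jump, also record the number $a_i$ of advances and the walk in $H$ made by its $\kappa_i$ crosses. Put $a=\sum a_i$ and $\kappa=\sum\kappa_i$.

The path starts at bundle $t-a$. So, given $t$, the record determines the final rank and all $j$ pairs used by jumps. By (ii), we need only count records in which these pairs are distinct. For such a record with first rank $u$, all the pairs are broken with probability at most $q_uq^{j-1}$.

The final height is $h_{t-a}+a+j-w\kappa\ge h_t+\ell$. Since $h_t-h_{t-a}>a+\gamma a-1$, we get

$$\theta^{\,j-w\kappa-\gamma a+1-\ell}\ge1 .$$

Multiply each term of the union bound by this factor, and then sum over all records. There are at most $\Delta^{\kappa_i}$ walks of length $\kappa_i$ from any rank. Hence

$$\sum_v\Pr[z_t(v)\ge h_t+\ell]\le\sum_u\frac{q_u}{q}\,\theta^{1-\ell}\sum_{j\ge1}\Bigl(q\theta\sum_{a\ge0}\theta^{-\gamma a}\sum_{\kappa\ge0}(\Delta\theta^{-w})^{\kappa}\Bigr)^{j}.$$

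The expression in parentheses is $\sigma$. ∎

When $w=1$, $\theta\ge2\Delta$ and $\gamma\le1$, we have $1-\Delta/\theta\ge1/2$ and $1-\theta^{-\gamma}\ge1-2^{-\gamma}\ge\gamma/2$. In that case

$$\sigma\le4q\theta/\gamma. \tag{4}$$

### A.3 Broken Cells Are Rare

**Lemma A.2.** *Fix a set of $\alpha N$ GPUs in one rank, independently of the division into cells. Put $p=1-\alpha$, and let $0<m\le\alpha b$. Call a cell thin if it contains fewer than $m/2$ of these GPUs. Then, for every $S\subseteq[K]$,*

$$\Pr[\text{all cells of }S\text{ are broken}]\le\bigl(2^dp^{\,b/48}\bigr)^{|S|}.$$

*Proof.* Fix a union of cells with $U$ GPUs in total, and let $X$ count those in the given set. We claim that

$$\Pr[X<\alpha U/2]\le p^{U/24}. \tag{5}$$

If $p\ge1/16$, then $\alpha\ge\frac13\ln(1/p)$, and the bound $e^{-\alpha U/8}$ gives (5). If $p<1/16$, the event requires more than half of the $U$ GPUs to lie outside the set. This has probability at most $2^Up^{U/2}\le p^{U/4}$.

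If all cells of $S$ are broken, at least $d|S|/2$ edges lead from $S$ to thin cells. So some set $J\subseteq\Gamma(S)$ with $|J|\ge|S|/2$ consists of thin cells. There are at most $2^{d|S|}$ choices of $J$. Each contains $U\ge b|J|$ GPUs, and if all its cells are thin then $X<m|J|/2\le\alpha U/2$. Apply (5) and a union bound. ∎

Ranks are divided into cells independently, so these bounds multiply across ranks, as Lemma A.1 requires.

### A.4 Unbroken Anchors Can Always Be Served

**Lemma A.3.** *Suppose a rank retains at least $n^*$ GPUs, with at most $8m$ in each cell. Suppose the $K$ bundles have sizes in $[m/8,8m]$ that sum to $n^*$, and the bundles not dropped have distinct unbroken anchors. Then every set $R$ of their roles at this rank has at least*

$$\varphi(|R|):=|R|+\tfrac12\min\{|R|,\ n^*-|R|\}$$

*eligible GPUs. Consequently, all these roles can be matched. In any partial matching, every unmatched role has an augmenting path of length $O(\log N)$.*

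*Proof.* For bookkeeping, assign the dropped bundles bijectively to the cells that are not anchors. For a set $A$ of cells, let $W(A)$ be the total size of the bundles assigned to it.

Now let $A$ be the set of anchors of $R$. Since $|R|\le W(A)$ and $\varphi$ is increasing, it suffices to find $\varphi(W(A))$ retained GPUs in $\Gamma(A)$.

*Case 1: $|A|\le K/128$.* Let $Y$ be the set of cells of $\Gamma(A)$ that are not thin. The cells of $A$ are unbroken, so $P\mathbf 1_Y\ge1/2$ on $A$. If $|Y|\le K/4$, then (3) gives $|A|/16\le2^{-14}|Y|$. Otherwise $|Y|>K/4\ge32|A|$. Either way $|Y|\ge32|A|$, so $Y$ holds at least $16m|A|\ge2W(A)$ retained GPUs.

*Case 2: $|A|>K/128$.* Let $Z=[K]\setminus\Gamma(A)$. Since $P\mathbf 1_A=0$ on $Z$, (3) gives

$$|Z|\le2^{-14}\,\frac{K}{|A|}\,(K-|A|)\le\frac{K-|A|}{128}.$$

So $Z$ holds at most $m(K-|A|)/16\le(n^*-W(A))/2$ retained GPUs. This leaves at least $W(A)+(n^*-W(A))/2$ in $\Gamma(A)$.

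The first claim follows, and Hall's theorem gives the matching.

For the last claim, let $r$ be an unmatched role and put $R_0=\{r\}$. As long as no GPU eligible for $R_i$ is free, let $R_{i+1}$ consist of $r$ and the roles holding those GPUs. Then $|R_{i+1}|\ge\varphi(|R_i|)+1$. The size grows by a factor of at least $3/2$ until it reaches $n^*/2$. After that, $n^*-|R_i|$ at least halves and strictly decreases at each step. Since $|R_i|\le n^*$, an alternating path reaches a free GPU within $O(\log N)$ steps. ∎

### A.5 Proof of Theorem 4.1

Set $c=1/(576\,d^2(d+8))$, and take $C$ large enough that $b\ge4$. Then $b\ge\rho/(12d^2)$.

The case $f=N$ is trivial. So is $f=0$, because cells with the same index in adjacent ranks are completely linked. Otherwise put

$$\alpha=1-p,\qquad s=p^{c\rho},\qquad \Lambda=\ln(2M/\delta).$$

We may assume that $s<1/(2\Delta)$ and $n\ge4\Lambda$, since otherwise the claimed bound is nonpositive for large $C$. The choice of $c$ gives

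$$p^{b/48}\le s^{d+8},\qquad\text{hence}\qquad 2^dp^{b/48}\le s^8. \tag{6}$$

We also have $m=\alpha b\ge2$. This is clear if $\alpha\ge1/2$. If $\alpha<1/2$, then $\ln(1/p)\le2\alpha$, and $p^{b/48}\le1/2$ gives $m\ge24\ln2$. Finally, $mK\le n<2mK$.

**Loss in Phase 0.** Fix a rank. Let $X_x$ be the number of its $n$ selected survivors in cell $x$, and let $O=\sum_x(X_x-\lfloor8m\rfloor)_+$ be the number discarded.

If $\alpha\ge1/4$, then $\lfloor8m\rfloor\ge2b$, so $O=0$. Otherwise, $\mathbb EX_x\le2m$ and $m\ge2$ give

$$\mathbb E\,e^{(X_x-\lfloor8m\rfloor)_+}\le1+e^{2(e-1)m-8m+1}\le1+e^{-4m}\le1+p^{2b}\le1+s .$$

By negative association, $\mathbb Ee^{O}\le e^{sK}\le e^{sn/2}$. Markov's inequality and a union bound over ranks show that, with probability at least $1-\delta/2$,

$$n^*\ge n-sn/2-\Lambda\ge n/2. \tag{7}$$

On this event $m/2\le n^*/K<2m$, so all bundle sizes lie in $[m/4,3m]$.

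**Loss in Phase 1.** Capping the cells does not change which of them are thin. By Lemma A.2 and (6), Lemma A.1 applies with $q_v=q=s^8$. Take $\theta=1/s$, and recall that $\gamma=s/4$. By (4), $\sigma\le16s^6\le s/2$, so $\sigma/(1-\sigma)\le s$. Thus

$$\sum_v\Pr[z_t(v)\ge h_t+\ell]\le Ms^\ell .$$

Put $L=\lfloor\Lambda/\ln(1/s)\rfloor$ and $T=K-\lfloor\gamma K\rfloor-L$. If $T\ge1$, then except with probability $Ms^{L+1}\le\delta/2$, every rank has $z_T(v)\le h_T+L\le K$. In that case at most $\gamma K+L$ bundles are dropped. The same conclusion is trivial if $T\le0$.

Since $\ln(1/s)=c\rho\ln(1/p)\ge cb\alpha=cm$, the dropped bundles contain at most

$$3m(\gamma K+L)\le\tfrac34sn+3\Lambda/c \tag{8}$$

groups.

**Phase 2.** By (1), the remaining bundles have distinct unbroken anchors in every rank. Lemma A.3 matches all their roles.

Combining (7) and (8), with probability at least $1-\delta$ the controller forms at least

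$$n-\tfrac54sn-(1+3/c)\Lambda$$

groups. Since $\Lambda\le2\ln(M/\delta)$, the theorem follows. ∎

### A.6 Proof of Theorem 4.3

**Controller.** Fix $m=b/2$ and $\gamma=\varepsilon/4$ for the whole run. Retain all survivors, and use $n^*=n$. After each failure, do the following.

1. If $n$ has decreased, delete one group from a largest bundle.
2. Recompute the least solution of (1), and drop the bundles that have an anchor beyond $K$.
3. Unmatch the role on the failed GPU and every role whose anchor has changed.
4. Rematch the unmatched roles, one at a time, along shortest augmenting paths.

The broken sets only grow. By Lemma A.1, anchors only increase, and a dropped bundle stays dropped. Since $N/2\le n\le N$, the bundle sizes stay between $\lfloor b/2\rfloor$ and $2b=4m$, and each cell holds at most $4m$ GPUs. Hence Lemma A.3 always applies, and each rematching moves $O(\log N)$ roles.

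**Displacement.** After $k$ failures, let $p_v\le1/2$ be the failed fraction of rank $v$. Lemma A.2 allows us to take

$$q_v=2^dp_v^{\,b/48},\qquad q=2^{d-b/48}.$$

Put $\theta=2^{b/200}$. For large $C$, the assumption $\rho\ge C\ln(\Delta/\varepsilon)$ ensures that

$$b\ge48,\qquad\theta\ge2\Delta,\qquad32q\theta^2\le\varepsilon .$$

Then (4) gives $\sigma\le1/(2\theta)$. Also $\sum_vq_v/q\le\sum_v2p_v=2k/N\le M$. By Lemma A.1,

$$\sum_v\Pr[z_t(v)\ge h_t+\ell]\le\frac{2k}{N}\,\theta^{-\ell}. \tag{9}$$

**Capacity.** Put $L=\lfloor\varepsilon N/(4b)\rfloor$ and $T=K-\lfloor\gamma K\rfloor-L$. If $T\ge1$, apply (9) at the end of the sequence with $t=T$ and $\ell=L+1$. Except with probability $M\theta^{-(L+1)}\le M2^{-\varepsilon N/800}$, at most $\gamma K+L$ bundles are ever dropped. This is also true if $T\le0$. At any time, these bundles contain at most $2b(\gamma K+L)\le\varepsilon N$ groups, which proves part 1.

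**Moves.** Initially no cell is broken, so $z_t(v)=h_t$. Each change raises an anchor by at least one. Thus the number of changes to $z_t(v)$ during the first $k$ failures is at most its displacement at time $k$.

Summing (9) over $\ell\ge1$ and $t\le K$ bounds the expected total number of anchor changes by $2kK/N$. Each change unmatches at most $2b$ roles, which gives at most $4k$ roles in expectation. The failed GPUs unmatch at most $k$ more. Each rematching costs $O(\log N)$ moves, which proves part 2. ∎
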